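# THE EXACT ORDER OF THE WORST-CASE MEAN ERROR OF THE WEIGHTED ESTIMATOR IN FIXED DESIGN REGRESSION WITH k-WISE m-END ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted regression estimator when the inequalities defining $m$-extended negative dependence are assumed only for subfamilies of at most $k$ errors, with dominating constant $M$. The errors have mean zero and bounded $p$-th moments, $1<p<\infty$. For every $0<r\le p$, we determine the worst-case $L^r$ norm of the stochastic error over all such errors and all weights with given bounds on their absolute sum and largest absolute value. The upper and lower bounds agree up to constants depending only on $p$ and $r$. This yields necessary and sufficient conditions for mean consistency over these classes of errors. As an application, we find for fixed $M$ how large $k$ must be to guarantee that the nearest neighbor estimator keeps its worst-case $L^p$ rate for independent errors.

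*Mathematics subject classification:* 62G08, 60E15.

*Keywords and phrases:* $m$-extended negative dependence, fixed design regression, mean consistency, moment inequality, nearest neighbor estimator.

## 1. Introduction

We begin with the dependence conditions. The first is due to Liu (2009).

DEFINITION 1.1. Random variables $X_i$, $i\in I$, with $I$ finite, are extended negatively dependent (END) with constant $M\ge1$ if, for all real $x_i$,

$$P(X_i>x_i,\ i\in I)\le M\prod_{i\in I}P(X_i>x_i),\qquad P(X_i\le x_i,\ i\in I)\le M\prod_{i\in I}P(X_i\le x_i).\tag{1.1}$$

The case $M=1$ is negative orthant dependence. Wang, Wang and Gao (2013) let the constant depend on the sample size, which gives widely orthant dependent (WOD) variables. Wang, Wu and Hu (2016) called a sequence $m$-END if (1.1) holds whenever the elements of $I$ are at mutual distance at least $m$. Shen (2011) proved a Rosenthal inequality for END variables. Wang et al. (2014) proved moment inequalities for WOD variables, with constants growing linearly in the dominating coefficient.

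These conditions restrict subfamilies of every size. By analogy with $k$-wise independence, we restrict only the small ones.

DEFINITION 1.2. Let $m\ge1$ and $k\ge2$ be integers and let $M\ge1$. A finite or infinite sequence is $(m,k,M)$-END if (1.1) holds for every set $I$ of at most $k$ indices at mutual distance at least $m$. For $m=1$ we write $(k,M)$-END.

An $m$-END sequence with constant $M$ is $(m,k,M)$-END for every $k$. Pairwise negative quadrant dependence is the case $(1,2,1)$.

Tail bounds for bounded variables that use only products of limited order were given by Schmidt, Siegel and Srinivasan (1995) and Linial and Luria (2014). Chen, Bai and Sung (2014) proved the von Bahr–Esseen inequality under pairwise independence. Pass and Spektor (2017) and Skorski (2022) studied moments of sums of bounded $k$-wise independent variables. Under $k$-wise independence, the first $k$ integer moments of a sum are those of an independent sum. Definition 1.2 gives no such identity.

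Consider the fixed design regression model

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\ n\ge1,\tag{1.2}$$

with known points $x_{ni}\in A\subset\mathbb R^d$ and an unknown function $g$. Given nonrandom weights, the estimator of Georgiev (1985) is

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}.\tag{1.3}$$

The work closest to ours is Xu, Wu, Zhang, Jiang and Wang (2018), who proved pointwise and uniform mean consistency of $g_n$ for $m$-END errors. He and Chen (2021) obtained mean consistency and rates of complete consistency for wavelet estimators with $m$-END errors. Chen, Tao and Wang (2023) treated complete consistency for WOD errors. These results give sufficient conditions.

Our aim is to find the exact order of the worst-case error under Definition 1.2. Fix $1<p<\infty$ and $0<r\le p$, and put $s=\min(p,2)$, $\bar r=\max(r,2)$ and $L=\log M$. For integers $2\le k\le N$ and $0\le L\le k$, let

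$$\ell=L+\log\Big(e+\min\Big\{k,\frac{LN}k\Big\}\Big),\qquad q=\frac\ell k,\qquad \tau=\frac Lk+\sqrt{\frac L{Nq}}+\frac1{Nq}.$$

Define $\Phi=\Phi(N,k,M)=\Phi_1+\Phi_2+\Phi_3$, where

$$\Phi_1=\Big(\frac{1+L}N\Big)^{1-1/s},\qquad \Phi_2=\frac{L+(L+k^2/N)^{1/\bar r}}k,\qquad \Phi_3=q^{1-1/p}\tau^{1/r}.\tag{1.4}$$

For other $k\ge2$ and $M\ge1$, first replace $k$ by $\min(k,N)$ and then $L$ by $\min(L,k)$.

We prove that $\Phi$ is the order of the worst-case $L^r$ norm of $g_n(x)-Eg_n(x)$. The worst case is over mean zero $(m,k,M)$-END errors with $p$-th absolute moments at most one, and over weights with $\sum_i|W_{ni}(x)|\le1$ and $\max_i|W_{ni}(x)|\le1/(mN)$. Two consequences are the following.

- If subfamilies of size at most $k$ have constant $M_k$, the hypothesis $\sup_kM_k<\infty$ of Xu et al. (2018) can be replaced by $\inf_kM_k^{1/k}=1$, and by no weaker condition on $(M_k)$.
- For $r=p$ and fixed $M>1$, the least $k$ that guarantees the independent rate has order $(N\log N)^{1-1/p}$ if $p\le3/2$. It jumps to order $N$ for $3/2<p\le2$, and has order $N^{(p-1)/(2p-3)}\log N$ for $p>2$.

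We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$ and $r$, and $a\asymp b$ if also $b\lesssim a$. Further, $\|X\|_r=(E|X|^r)^{1/r}$, $x^\pm=\max(\pm x,0)$, $x\wedge y=\min(x,y)$, and $I(\cdot)$ is an indicator. The set of continuity points of $g$ is $c(g)$. Section 2 contains the moment inequality and the matching examples. The main results are stated in Section 3 and proved in Section 4.

## 2. Some lemmas

Throughout this section $2\le k\le N$ and $0\le L\le k$. Hence $\ell\ge1+L$, $q\le2$ and $\tau\le3$. A star denotes independent variables with the same marginal laws. The first lemma is standard for END variables; see Liu (2010).

LEMMA 2.1. *Let $X_1,\dots,X_N$ be $(k,M)$-END, and let $f_1,\dots,f_N$ be monotone in the same direction. Then the $f_i(X_i)$ are $(k,M)$-END. If the $f_i$ are nonnegative, then*

$$E\prod_{i\in I}f_i(X_i)\le M\prod_{i\in I}Ef_i(X_i)\quad(|I|\le k),\qquad E\Big(\sum_if_i(X_i)\Big)^k\le ME\Big(\sum_if_i(X_i^*)\Big)^k.$$

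*Proof.* By taking limits, (1.1) holds for any mixture of open and closed half-lines with a common direction. This gives the first claim. The product inequality follows from $f_i(X_i)=\int_0^\infty I(f_i(X_i)>t)\,dt$. The last inequality follows by expanding the power. □

For nonnegative $(k,M)$-END variables $\eta_1,\dots,\eta_N$, put

$$\mu(f)=\frac1N\sum_iEf(\eta_i),\qquad Z(f)=\frac1N\sum_if(\eta_i)-\mu(f).$$

Let $\psi(x)=\min(x^2,|x|)$. Note that $\psi(Cx)\le C^2\psi(x)$ for $C\ge1$.

LEMMA 2.2. *Let $f$ be nondecreasing with $0\le f\le b$, where $b>0$. Suppose that*

$$u\ge\max\{b/N,\ \mu(f)/k\},\qquad \theta:=L+\frac{\mu(f^2)}{Nu^2}\le2k.$$

*Then $V=Z(f)/u$ satisfies*

$$E\psi(V)\le C\theta,\tag{2.1}$$

$$\|V^+\|_\rho\le C_\rho(\theta+\theta^{1/\rho}),\qquad 2\le\rho\le k.\tag{2.2}$$

*If also $u\ge b/k$, then (2.2) holds for $V^-$, and*

$$P(V^->x)\le C\theta e^{\theta-x/2},\qquad x\ge1.\tag{2.3}$$

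*Here $C$ is absolute and $C_\rho$ depends only on $\rho$.*

*Proof.* The variable $1+V/k=(Nku)^{-1}\sum_i(ku-\mu(f)+f(\eta_i))$ is a sum of nonnegative nondecreasing functions. Lemma 2.1 and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$E(1+V/k)^k\le ME(1+V^*/k)^k\le MEe^{V^*}\le e^\theta.$$

Let $h(x)=(1+x/k)^k-1-x$, which is nonnegative and convex on $[-k,\infty)$. Then $Eh(V)\le e^\theta-1$.

For $x\ge-1$ we have $h''(x)\ge1/(2e)$. Together with convexity, this gives $h\ge\psi/(4e)$ on $[-k,\infty)$. For $x\ge0$ and integers $2\le j\le k$, the binomial formula gives $h(x)\ge(x/j)^j$. Taking $j=2$ and $j=\lceil\rho\rceil$, we obtain (2.1) and (2.2) when $\theta\le1$.

When $\theta>1$, take $j=\min(k,\lceil\theta+\rho\rceil)\ge\max(\rho,\theta/2)$. Then

$$\|V^+\|_\rho\le\|V^+\|_j\le je^{\theta/j}\le C_\rho\theta,$$

and (2.1) follows from $E|V|=2EV^+$.

If $u\ge b/k$, then $1-V/k$ is a sum of nonnegative nonincreasing functions, so the same argument applies to $-V$. Finally, $-V\le k$, and for $1\le x\le k$ we have $h(x)\ge\max(x^2/4,\,2^x-1-x)\ge ce^{x/2}$. Markov's inequality gives (2.3). □

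LEMMA 2.3. *If $E\psi(\sum_{j\in S}V_j)\le\theta$ for every $S\subset\{1,\dots,J\}$, then $E\psi(\max_j|V_j|)\le8\theta$.*

*Proof.* Fix an outcome and an index $j$ maximizing $|V_j|$. Pair each $S$ with $S\triangle\{j\}$. In each pair, at least one of the two sums has absolute value at least $|V_j|/2$. Average over $S$ and take expectations. □

The next lemma is the main moment inequality.

LEMMA 2.4. *Let $1<p<\infty$ and $1\le r\le p$. If $X_1,\dots,X_N$ are $(k,M)$-END, with $EX_i=0$ and $E|X_i|^p\le1$, then*

$$\Big\|\frac1N\sum_{i=1}^NX_i\Big\|_r\lesssim\Phi.$$

*For $r=1$, the term $\Phi_3$ can be omitted.*

*Proof.* Treat $\eta_i=X_i^+$ and $\eta_i=X_i^-$ separately. It suffices to bound $\|Z(y)\|_r$, where $y$ denotes the identity function and $\mu(y^p)\le1$. Since $\Phi$ is continuous in $L$, we may assume $L>0$. Put $\Lambda=1+L$. If $\Lambda>k$, then $\Phi_2\ge1/2$ and Minkowski's inequality suffices. So assume $\Lambda\le k$.

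*Step 1. The case $k<p$.* Here $p>2$ and $M-1\lesssim L$. For nonnegative nondecreasing $f$, Lemma 2.1 gives

$$EZ(f)^2\le\mu(f^2)/N+(M-1)\mu(f)^2\lesssim(L+1/N)\mu(f^2).$$

This settles $r\le2$. For $r>2$ we truncate as in Marcinkiewicz interpolation. Since $|Z(y\wedge t)|\le t$,

$$P(|Z(y)|>2t)\le P\big(|Z((y-t)^+)|>t\big)\lesssim(L+1/N)\,t^{-2}\mu(y^2I(y>t)).$$

Integration against $t^{r-1}dt$ gives $E|Z(y)|^r\lesssim L+1/N\lesssim\Phi_2^r$. From now on $k\ge p$, so that $k\ge\bar r$.

*Step 2. Large values.* Let $T=(N/\Lambda)^{1/p}$ and $H_i=\sum_{l\ne i}I(\eta_l>T)$. Then $EH_i\le\Lambda$, and Hölder's inequality gives

$$\Big(\sum_i\eta_iI(\eta_i>T)\Big)^p\le\sum_i\eta_i^p(1+H_i)^{p-1}.$$

Take $j=\min(k-1,\lceil L+p\rceil)\ge\max(L,p-1,1)$. A sum $H$ of independent indicators satisfies $EH^j\le EH\cdot E(1+H)^{j-1}$, so $\|H\|_j\le EH+j$ by induction. Each term in the expansion of $\eta_i^p(1+H_i)^j$ involves at most $k$ variables. Hence

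$$E\eta_i^p(1+H_i)^j\le M(1+\Lambda+j)^jE\eta_i^p.$$

Since $M^{1/j}\le e$ and $j\lesssim\Lambda$, Hölder's inequality yields $E\eta_i^p(1+H_i)^{p-1}\lesssim\Lambda^{p-1}$. Therefore

$$\|Z((y-T)^+)\|_p\lesssim(\Lambda/N)^{1-1/p}\le\Phi_1.$$

It remains to treat $f=y\wedge T$. Since $\mu(f^2)\le T^{2-s}$, we have $\mu(f^2)/N\le\Phi_1^2/\Lambda$. Also $T/N\le\Phi_1/\Lambda$.

*Step 3. Upward deviations and small values.* Let $\lambda=L$ if $r\le2$, and $\lambda=\Lambda$ if $r>2$. Put

$$u_0=\max\{1/k,\ \Phi_1/\sqrt{\lambda\Lambda}\},\qquad b_0=ku_0\ge1,\qquad f_0=f\wedge b_0.$$

Then $\theta_0:=L+\mu(f^2)/(Nu_0^2)\le L+\lambda\le2k$. Lemma 2.2 gives

$$\|Z(f)^+\|_{\bar r}+\|Z(f_0)^-\|_{\bar r}\lesssim u_0(\theta_0+\theta_0^{1/\bar r})\lesssim\Phi_1+\Phi_2.\tag{2.4}$$

The last inequality is checked in three cases.

- If $L\ge1$, then $\theta_0\le3L$ and $u_0L\le L/k+\Phi_1$.
- If $L<1$ and $r\le2$, then $\theta_0\le2L$ and $u_0\sqrt L\le\sqrt L/k+\Phi_1$.
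- If $L<1$ and $r>2$, then $\theta_0\le3$. Either $u_0\le\Phi_1$, or $u_0=1/k$ and $\theta_0\le L+k^2/N$.

Since $E|Z(f)|=2EZ(f)^+$, the case $r=1$ is proved. We are also done if $b_0\ge T$. So assume $r>1$ and $b_0<T$.

*Step 4. Decomposition of the downward deviation.* Put $b_j=2^jb_0$. For the finitely many $j\ge1$ with $b_{j-1}<T$, define

$$f_j=f\wedge b_j-f\wedge b_{j-1},\qquad D_j=Z(f_j)^-,$$

$$\ell_j=\min(\ell,\ \Lambda+\log b_j),\qquad t_j=\min(\ell_jb_j/k,\ b_j^{1-p}).$$

Each $f_j$ is nondecreasing, and

$$f_j\le b_jI(f>b_j/2),\qquad D_j\le\mu(f_j)\le2^{p-1}b_j^{1-p},\qquad t_j\le q^{1-1/p}.\tag{2.5}$$

The first sequence in the definition of $t_j$ at least doubles at each step, and the second decreases geometrically. Thus, for $\alpha,t>0$,

$$\sum_{t_j\le t}t_j^\alpha\le C_{p,\alpha}t^\alpha,\qquad \sum_{t_j>t}t_j^{-\alpha}\le C_{p,\alpha}t^{-\alpha}.\tag{2.6}$$

Let $B=2^p+4p+20$, and put

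$$D=\sum_jD_jI(D_j\le Bt_j),\qquad D'=\sum_jD_jI(D_j>Bt_j).$$

Then

$$Z(f)^-\le Z(f_0)^-+D'+D.\tag{2.7}$$

*Step 5. The sum $D'$.* By (2.5), only indices with $t_j=\ell_jb_j/k$ contribute. For these, apply (2.3) to $f_j$ with $u=b_j/k\ge u_0$. Its parameter is

$$\theta_j=L+\frac{k^2\mu(f_j^2)}{Nb_j^2}\le\theta_0\le2\ell_j.$$

For $x\ge B$ we obtain

$$P(D_j>xt_j)\lesssim\theta_je^{2\ell_j-x\ell_j/2}\le\theta_je^{-(p+3)\ell_j}e^{-x/4}.$$

Let $G=\max_jD_j^2t_j^{-1}I(D_j>Bt_j)$. Each contributing index has $t_j\le G$ and $D_j\le\sqrt{Gt_j}$. So $D'\lesssim G$ by (2.6), and

$$E(D')^r\lesssim\sum_jt_j^rE\big[(D_j/t_j)^{2r}I(D_j>Bt_j)\big]\lesssim\sum_jt_j^r\theta_je^{-(p+3)\ell_j}.\tag{2.8}$$

First consider this sum with $L$ in place of $\theta_j$. The definition of $\ell$ gives $Le^{-\ell}\le L/k+k/N\le\ell\tau$, so $Le^{-2\ell}\le\tau$. By (2.5) and (2.6), the indices with $\ell_j=\ell$ contribute $\lesssim\Phi_3^r$. The other indices have $e^{-\ell_j}\le1/b_j$, and contribute $\lesssim Lk^{-r}\sum_jb_j^{-2}\lesssim\Phi_2^r$.

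For $r\le2$ this suffices, because $\theta_j\le2L$. For $r>2$, the rest of the sum in (2.8) is at most a constant times

$$\frac{k^{2-r}}N\sum_jb_j^r\,\mu(I(y>b_j/2))\lesssim\frac{k^{2-r}}N\mu(y^r)\le\Phi_2^r.$$

Hence $\|D'\|_r\lesssim\Phi$.

*Step 6. An inequality for $D$.* For $\rho>1$ and $\alpha>0$, put $\Gamma(\rho,\alpha)=\max_jt_j^{\rho-1}b_j^{1-\alpha}$. We use only $\rho\in\{r,r/2\}$ and $\alpha\in\{p,p/2\}$. Since $t_j\le\ell_jb_j/k$ and $b_j\ge1$,

$$\Gamma(\rho,\alpha)\lesssim(\Lambda/k)^{\rho-1}\quad(\alpha>\rho),\qquad \Gamma(\rho,\rho)\le q^{\rho-1}.\tag{2.9}$$

We claim that

$$E\psi(D^\rho/u)\lesssim L+\frac{\Gamma(\rho,p/2)^2}{Nu^2}\quad\text{whenever}\quad u\ge\frac{\Gamma(\rho,p)}k+\frac{\Gamma(\rho,p/2)}{\sqrt{N\Lambda}}.\tag{2.10}$$

For any set $S$ of indices, the function $F_S=\sum_{j\in S}t_j^{\rho-1}f_j$ is nondecreasing. By (2.5), $F_S\le C_0\Gamma(\rho,\alpha)f^\alpha$ for $\alpha\in\{p,p/2\}$, with $C_0=C_0(p)$. Consequently,

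$$\mu(F_S)\le kC_0u,\qquad \sup F_S\le NC_0u,\qquad \frac{\mu(F_S^2)}{N(C_0u)^2}\le\frac{\Gamma(\rho,p/2)^2}{Nu^2}\le\Lambda.$$

Thus (2.1) applies to every $F_S$, with $C_0u$ in place of $u$. By Lemma 2.3, the bound in (2.10) holds with $D^\rho$ replaced by $U=\max_jt_j^{\rho-1}|Z(f_j)|$. Finally, (2.6) gives

$$D\le\sum_j\min(Bt_j,\ Ut_j^{1-\rho})\lesssim U^{1/\rho},$$

which proves (2.10).

Now let $u_1=\Gamma(r,p)/k+\Gamma(r,p/2)/\sqrt{NL}$. We show that

$$Lu_1\lesssim\Phi^r.\tag{2.11}$$

By (2.9), the term $L\Gamma(r,p)/k$ is $\lesssim(L+L^r)k^{-r}\lesssim\Phi_2^r$ if $r<p$. If $r=p$, it is at most $q^{p-1}L/k\le\Phi_3^p$.

For the other term, $Q=\sqrt{L/N}\,\Gamma(r,p/2)$, note that

$$t_j^{r-1}b_j^{1-p/2}\le\min\big(q^{r-1}b_j^{r-p/2},\ b_j^{p/2-(p-1)r}\big).\tag{2.12}$$

There are three cases.

- If $(p-1)r<p/2$, use $b_j<2T$ to get $Q\lesssim(\Lambda/N)^{r(1-1/p)}\le\Phi_1^r$.
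- If $(p-1)r\ge p/2$ and $r\ge p/2$, the right side of (2.12) is at most its value at $b_j=q^{-1/p}$. So $Q\le q^{r(1-1/p)}\sqrt{L/(Nq)}\le\Phi_3^r$.
- If $r<p/2$, then $Q\lesssim\sqrt{L/N}(\Lambda/k)^{r-1}$ by (2.9). For $L\ge1$ this is $\lesssim\Phi_1\Phi_2^{r-1}$. For $L<1$, put $z=L+k^2/N$. Then $\sqrt{Lk^2/N}\le\min(z,\sqrt z)\le z^{r/\bar r}$, so $Q\lesssim\Phi_2^r$.

This proves (2.11). By (2.10), $E\psi(D^r/u_1)\lesssim L$, and therefore

$$E[D^rI(D^r>u_1)]\lesssim Lu_1\lesssim\Phi^r.\tag{2.13}$$

If $L\ge1$, then also $u_1\lesssim\Phi^r$, and (2.7) finishes the proof.

*Step 7. The case $L<1$.* Suppose first that $r\le2$. By (2.1), $E\psi(Z(f)/u_0)\lesssim L$. Splitting according to whether $|Z(f)|\le u_0$, we get

$$E\min(|Z(f)|^r,u_1)\lesssim(Lu_0^2)^{r/2}+Lu_1\lesssim\Phi^r.$$

This suffices, because (2.7) implies

$$Z(f)^-\le Z(f_0)^-+D'+DI(D^r>u_1)+\min(|Z(f)|,u_1^{1/r}).$$

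If $r>2$, apply (2.10) with $\rho=r/2$ and $u=\sqrt{u_1}+\Gamma(r/2,p)/k+\Gamma(r/2,p/2)/\sqrt N$. This gives

$$E[D^rI(D^r\le u_1)]\le u^2E\psi(D^{r/2}/u)\lesssim Lu_1+\frac{L\,\Gamma(r/2,p)^2}{k^2}+\frac{\Gamma(r/2,p/2)^2}N.$$

By (2.9), the middle term is $\lesssim Lk^{-r}\le\Phi_2^r$. The last term is $\lesssim k^{2-r}/N\le\Phi_2^r$ if $r<p$, and is at most $q^{p-2}/N\le\Phi_3^p$ if $r=p$. Together with (2.11) and (2.13), this completes the proof. □

Two-valued variables already show that Lemma 2.4 is sharp. The first family below is modeled on the pairwise independent example of Pass and Spektor (2017).

LEMMA 2.5. *Let $1<p<\infty$ and $0<r\le p$. There are exchangeable $(k,M)$-END variables $X_1,\dots,X_N$ with $EX_i=0$, $E|X_i|^p\le1$ and $\|N^{-1}\sum_iX_i\|_r\gtrsim\Phi$.*

*Proof.* Call a quantity *attained* if some admissible family has $\|N^{-1}\sum_iX_i\|_r$ at least a constant multiple of it. A sum of a bounded number of attained quantities is attained, so we may treat the terms of $\Phi$ separately.

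Given a random integer $H\in[0,N]$, let $\xi_1,\dots,\xi_N$ be the indicators of a uniformly chosen subset of size $H$. Put $a=EH/N$ and $X_i=(\xi_i-a)/(2a)^{1/p}$. The moment conditions hold. Condition (1.1) reduces to

$$P(\xi_1=\dots=\xi_j=1)\le Ma^j,\qquad P(\xi_1=\dots=\xi_j=0)\le M(1-a)^j,\qquad 2\le j\le k.\tag{2.14}$$

For $1\le h\le N$, the bound $(1-i/h)/(1-i/N)\le1-i(1/h-1/N)$ gives

$$P(\xi_1=\dots=\xi_j=1\mid H=h)\le\Big(\frac hN\Big)^j\exp\Big\{-\binom j2\Big(\frac1h-\frac1N\Big)\Big\}.\tag{2.15}$$

The same holds for zeros, with $N-h$ in place of $h$.

Independent signs attain $N^{-1/2}$, by Khintchine's inequality. Independent $\xi_i$ with $a=1/N$ attain $N^{1/p-1}$, since then $P(H=0)\ge1/4$.

*First family.* Let $0\le\delta\le1/6$ and $H=\lfloor N/2\rfloor+\lfloor\delta N\rfloor\zeta$, where $\zeta=\pm1$ with probability $\omega/2$ each and $\zeta=0$ otherwise. The numbers of ones and of zeros lie in $[N/6,5N/6]$ and have means at least $N/3$. By (2.15), both parts of (2.14) follow from

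$$1+\omega(\cosh(3j\delta)-1)\le\exp\{L+j^2/(20N)\},\qquad 2\le j\le k.\tag{2.16}$$

In that case $\omega^{1/r}\delta$ is attained, since rounding costs at most $1/N$.

Put $z=L+k^2/N$. Each of the following choices satisfies (2.16):

$$(\omega,\delta)=\Big(1,\ \frac{L/k+\sqrt{L/N}}{30}\Big),\qquad \Big(1,\ \frac{\sqrt L}{30k}\Big),\qquad \Big(\frac{1\wedge z}{30},\ \frac1{6k}\Big).\tag{2.17}$$

For the first, use $\cosh t\le e^t$ and $2j\sqrt{L/N}\le L+j^2/N$. For the second, use $\cosh t\le e^{t^2/2}$. For the third, use $\cosh(j/(2k))-1\le j^2/k^2$. Since $z^{1/\bar r}\le\sqrt z+(1\wedge z)^{1/r}$, both $\Phi_2$ and $\sqrt{(1+L)/N}$ are attained.

*Second family.* Let $H=0$ with probability $\omega\le1/2$, and $H=h$ otherwise, where $1\le h\le N/2$. Put $x=h/N$, so that $a=(1-\omega)x$. If (2.14) holds, the event $H=0$ shows that $\omega^{1/r}x^{1-1/p}$ is attained.

By (2.15), the first probability in (2.14) is at most $a^j\exp\{2\omega j-j^2/(8h)\}$. So the first inequality holds if

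$$16\omega\le L/k+\sqrt{L/h}+1/h.\tag{2.18}$$

The second probability is at most

$$\omega+(1-\omega)(1-x)^j\exp\Big\{-\binom j2\frac xN\Big\}.\tag{2.19}$$

We claim that (2.19) is at most $M(1-a)^j$ under either of the conditions

$$\text{(a)}\ \ \omega e^{2kx}\le M-1;\qquad\qquad\text{(b)}\ \ kx\le1\ \text{ and }\ 16\omega h\le1.$$

For (a), use $1-a\ge1-x\ge e^{-2x}$. For (b), Taylor's formula gives

$$\omega+(1-\omega)(1-x)^j\le(1-a)^j+\binom j2\omega x^2.$$

Here $(1-x)^j\ge1/4$ and $\binom j2x/N\le1/2$. So the exponential factor in (2.19) lowers the left side by at least $\binom j2x/(16N)\ge\binom j2\omega x^2$. This proves the claim.

If $L\ge4$, take $h=\lfloor L/4\rfloor$ and $\omega=1/16$. Then (2.18) and (a) hold, so $(L/N)^{1-1/p}$ is attained. Together with the earlier examples, this shows that $\Phi_1$ is attained for all $L$.

It remains to attain $\Phi_3$. If $Nq<4$, then $\Phi_3\lesssim N^{1/p-1}$. Otherwise take $h=\lfloor Nq/4\rfloor$, so that $x\asymp q$ and $kx\le\ell/4$.

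Suppose that $LN\ge k$, and put $v=\min(k,LN/k)\ge1$. Then $\tau\le3L/\sqrt v$ and $e^{\ell/2}\le2e^{L/2}\sqrt v$. The choice $\omega=\tau/16$ satisfies (2.18). It also satisfies (a), because

$$\omega e^{2kx}\le Le^{L/2}\le e^L-1.$$

Suppose that $LN<k$. Then $\ell<3$ and $\tau\le3k/N\lesssim1/h$. The choice $\omega=1/(16h)$ satisfies (2.18) and (b).

In both cases $\omega\gtrsim\tau$, so $\Phi_3$ is attained. □

## 3. Main results

Let $R(N,m,k,M)$ be the supremum of $\|\sum_{i=1}^nw_i\varepsilon_i\|_r$ over all $n$, all real weights with

$$\sum_{i=1}^n|w_i|\le1,\qquad \max_i|w_i|\le\frac1{mN},\tag{3.1}$$

and all $(m,k,M)$-END errors with $E\varepsilon_i=0$ and $E|\varepsilon_i|^p\le1$. Thus $R$ is the worst-case norm of $g_n(x)-Eg_n(x)$, and $N$ is the effective sample size.

THEOREM 3.1. *Let $1<p<\infty$ and $0<r\le p$. For all integers $N,k\ge2$, $m\ge1$ and all $M\ge1$,*

$$R(N,m,k,M)\asymp\Phi(N,k,M).$$

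*The lower bound holds already for $n=mN$ and equal weights. If $r\ge1$, then for any real weights and any set $J$ of at most $mN$ consecutive indices, there are errors in the above class with*

$$\Big\|\sum_{i=1}^nw_i\varepsilon_i\Big\|_r\gtrsim\Big|\sum_{i\in J}w_i\Big|\,\Phi(N,k,M).\tag{3.2}$$

To pass to consistency, put $w_n(x)=\max_i|W_{ni}(x)|$ and consider the usual conditions:

$(A_1)$ $\sum_iW_{ni}(x)\to1$;

$(A_2)$ $\sup_n\sum_i|W_{ni}(x)|<\infty$;

$(A_3)$ $\sum_i|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

THEOREM 3.2. *Let $1<p<\infty$, $0<r\le p$ and $x\in c(g)$, and assume $(A_1)$–$(A_3)$. Suppose that the $n$-th row of errors is $(m_n,k_n,M_n)$-END, that $E\varepsilon_{ni}=0$, and that $\sup_{n,i}E|\varepsilon_{ni}|^p<\infty$. If*

$$\frac{\log M_n}{k_n}+m_nw_n(x)\log(eM_n)\to0,\tag{3.3}$$

*then*

$$E|g_n(x)-g(x)|^r\to0.\tag{3.4}$$

*If $A$ is compact, $g$ is continuous, and $(A_1)$–$(A_3)$ and (3.3) hold uniformly in $x\in A$, then $\sup_{x\in A}E|g_n(x)-g(x)|^r\to0$.*

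In the next two theorems each order $k\ge2$ has its own constant $M_k\in[1,\infty]$. The value $\infty$ means that no restriction is imposed at that order.

THEOREM 3.3. *Let $1<p<\infty$, $0<r\le p$, $m\ge1$ and $x\in c(g)$. Assume $(A_1)$–$(A_3)$ and $w_n(x)\to0$. Consider errors whose $n$-th row is distributed as $(\varepsilon_1,\dots,\varepsilon_n)$, where $\{\varepsilon_i\}$ has mean zero and bounded $p$-th moments, and is $(m,k,M_k)$-END for every $k\ge2$. Then (3.4) holds for all such errors if and only if*

$$\inf_{k\ge2}M_k^{1/k}=1.\tag{3.5}$$

*The same equivalence holds for uniform mean consistency if $A$ is compact, $g$ is continuous and the weight conditions hold uniformly.*

THEOREM 3.4. *Let $2<p<\infty$, $0<r<p/2$ and $M_k\ge e$ for all $k$. If the errors in the definition of $R$ are required to be $(m,k,M_k)$-END for every $k\ge2$, the resulting supremum has order*

$$\min\Big\{1,\ \inf_{k\ge2}\Big(\frac{\log M_k}k+\sqrt{\frac{\log M_k}N}\Big)\Big\}.\tag{3.6}$$

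For example, $M_k=\exp(k^\alpha)$ with $0<\alpha<1$ gives the order $N^{-(1-\alpha)/(2-\alpha)}$.

REMARK 3.1. Theorems 3.1–3.4 of Xu et al. (2018) follow from the case of constant $M_k$ in Theorem 3.3. Indeed, each of their conditions $\sum_i|W_{ni}(x)|^p\to0$ and $\sum_iW_{ni}^2(x)\to0$ implies $w_n(x)\to0$. Their uniform version of $(A_2)$ is printed with the absolute value outside the sum. We read it with the absolute values inside, as their proof requires.

We now apply the results to the nearest neighbor estimator. Let $A=[0,1]$ and $x_{ni}=i/n$. Give weight $1/K_n$ to the $K_n$ design points nearest to $x$, breaking ties by the smaller index, and weight zero to the others.

COROLLARY 3.1. *Let $1<p<\infty$ and $1\le r\le p$. Suppose that $g$ is continuous and $m_n\le K_n=o(n)$, and put $N=\max(2,\lceil K_n/m_n\rceil)$. Consider all mean zero, rowwise $(m_n,k_n,M_n)$-END errors with $E|\varepsilon_{ni}|^p\le1$, and fix $x\in[0,1]$.*

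*(i) The supremum of $\|g_n(x)-Eg_n(x)\|_r$ over these errors has order $\Phi(N,k_n,M_n)$.*

*(ii) The convergence (3.4) holds for all these errors if and only if*

$$\frac{\log M_n}{k_n}+\frac{m_n\log(eM_n)}{K_n}\to0.$$

*(iii) Let $r=p$, let $M_n=M$ be fixed, and suppose that $k_n\le N\to\infty$. The supremum in (i) is $O(N^{-(1-1/s)})$, the worst-case rate for an average of $N$ independent errors, if and only if $k_n$ is at least a positive constant times the following quantity.*

| | $1<p\le3/2$ | $3/2<p\le2$ | $p>2$ |
|---|---|---|---|
| $M=1$ | $1$ | $1$ | $\sqrt N$ |
| $M>1$ | $(N\log N)^{1-1/p}$ | $N$ | $N^{(p-1)/(2p-3)}\log N$ |

REMARK 3.2. For WOD errors and $p=r=2$, moment inequalities that are linear in $M_n$ give consistency of this estimator when $M_n=o(K_n)$. By (ii), the exact condition is $\log(eM_n)=o(K_n)$. All our necessity statements concern classes of errors. A particular error law may have a smaller risk.

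## 4. Proofs of the main results

*Proof of Theorem 3.1.* For the upper bound we reduce to equal weights by the systematic sampling scheme of Madow (1949). Put $c_i=N\sum_{l\le i}|w_l|$, and let $U$ be uniform on $[0,1)$ and independent of the errors. Let $S$ consist of those $i$ for which $[c_{i-1},c_i)$ meets $U+\mathbb Z$.

By (3.1), $|S|\le N$ and $P(i\in S)=N|w_i|$. If $i<i'$ belong to $S$, then

$$1<c_{i'}-c_{i-1}\le(i'-i+1)/m,$$

so $i'-i\ge m$. Moreover,

$$\sum_iw_i\varepsilon_i=E_U\Big[\frac1N\sum_{i\in S,\,w_i>0}\varepsilon_i-\frac1N\sum_{i\in S,\,w_i<0}\varepsilon_i\Big].$$

For fixed $U$, each of the two families, padded with zeros to length $N$, is $(k\wedge N,M)$-END.

If $L\le k\wedge N$, Lemma 2.4 and Minkowski's inequality give the upper bound for $r\ge1$. For $r<1$, use the bound $\Phi_1+\Phi_2$ for $r=1$; these two terms are the same for all $r\le2$. If $L>k\wedge N$, then $R\le1\le\Phi$.

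For the lower bounds, take $X_1,\dots,X_N$ from Lemma 2.5, with the parameters reduced as in the definition of $\Phi$. Divide $J$ into $N$ consecutive, possibly empty, blocks of length at most $m$. Put $\varepsilon_i=X_l$ on the $l$-th block and $\varepsilon_i=0$ outside $J$. Indices at distance at least $m$ never share a block, so these errors are $(m,k,M)$-END.

For $J=\{1,\dots,mN\}$ and $w_i=1/(mN)$, the weighted sum equals $\bar X=N^{-1}\sum_lX_l$. This proves $R\gtrsim\Phi$. For general weights, exchangeability gives $E(\sum_iw_i\varepsilon_i\mid\bar X)=\bar X\sum_{i\in J}w_i$. Jensen's inequality then gives (3.2). □

*Proof of Theorem 3.2.* Put $\Delta=L/k+(1+L)/N$. We first show that, for some $\gamma=\gamma(p,r)>0$,

$$\min(1,\Delta)\lesssim\Phi\lesssim\Delta^\gamma.\tag{4.1}$$

The left inequality follows from the terms $\Phi_1$ and $\Phi_2$. For the right one we may assume $\Delta\le1$, since $\Phi\lesssim1$. Replacing $k$ by $k\wedge N$ at most doubles $\Delta$. Then $\Phi_1\lesssim\Delta^{1-1/s}$ and $\Phi_2\lesssim\Delta^{1/\bar r}$. Also $q$ and $\tau$ are bounded, and

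$$q\tau=qL/k+\sqrt{qL/N}+1/N\lesssim\sqrt\Delta.$$

Since $\Phi_3\lesssim(q\tau)^{\min(1-1/p,\,1/r)}$, (4.1) follows.

Let $C_1$ be a bound in $(A_2)$, and put $N_n=\lfloor C_1/(m_nw_n(x))\rfloor$. By (3.3), $N_n\to\infty$, and the weights $W_{ni}(x)/C_1$ satisfy (3.1). Theorem 3.1, (4.1) and (3.3) give $\|g_n(x)-Eg_n(x)\|_r\to0$.

The bias is handled in the usual way. Given $\epsilon>0$, choose $a>0$ so that $|g(x')-g(x)|\le\epsilon$ whenever $\|x'-x\|\le a$. Then

$$|Eg_n(x)-g(x)|\le C_1\epsilon+\sum_i|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)+|g(x)|\Big|\sum_iW_{ni}(x)-1\Big|.$$

By $(A_1)$ and $(A_3)$, the bias tends to zero, and (3.4) follows. In the uniform case $g$ is bounded and uniformly continuous, so all these estimates are uniform in $x$. □

*Proof of Theorem 3.3.* Fix $k$ with $M_k<\infty$. The preceding argument gives

$$\limsup_n\|g_n(x)-g(x)\|_r\le C(k^{-1}\log M_k)^\gamma,$$

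where $C$ does not depend on $k$. In the uniform case the same holds with the supremum over $x$. Taking the infimum over $k$ proves sufficiency.

If (3.5) fails, choose $\delta\in(0,1)$ with $(1+\delta)^k\le M_k$ for all $k\ge2$. Let $\zeta$ be a symmetric random sign. Given $\zeta$, let the $\varepsilon_i$ be independent signs with mean $\delta\zeta$. Then $E\varepsilon_i=0$. The conditional probability of any event determined by one $\varepsilon_i$ is at most $1+\delta$ times its probability. Hence the sequence is $(m,k,M_k)$-END for every $k$.

Since $\sum_iW_{ni}^2(x)\le C_1w_n(x)\to0$, we have $\sum_iW_{ni}(x)\varepsilon_i\to\delta\zeta$ in $L^2$. Thus $|g_n(x)-g(x)|\to\delta$ in probability, and (3.4) fails. □

*Proof of Theorem 3.4.* The supremum is at most one. For the other upper bound we may assume $r\ge1$. Fix $k$, and put $L=\log M_k$, $\kappa=L/k$ and $\sigma=\kappa+\sqrt{L/N}$. It suffices to consider $\sigma\le1$. Replacing $k$ by $k\wedge N$ at most doubles $\sigma$, and then $1\le L\le k\le N$.

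We have $\Phi_1+\Phi_2\lesssim\sigma$. Also $\kappa\le q\lesssim\kappa\log(e+1/\kappa)$ and $\tau\lesssim\sigma\kappa^{-1/2}$. Since $r/p<1/2$,

$$\Phi_3^r\lesssim q^{r-r/p}\kappa^{-1/2}\sigma\lesssim\kappa^{r-1}\sigma\le\sigma^r.$$

Theorem 3.1 now gives the upper bound.

For the lower bound, use the first family in the proof of Lemma 2.5, with $\omega=1$ and $\delta$ equal to (3.6) divided by $30$. The verification of the first choice in (2.17) applies to every pair $(k,M_k)$ at once. Repeat each variable $m$ times and use equal weights. □

*Proof of Corollary 3.1.* The weights are supported on $K_n$ consecutive indices, and $K_n\le mN\le2K_n$. Apply the upper bound of Theorem 3.1 to the weights $W_{ni}(x)/2$, and apply (3.2) to their support. This gives (i). The selected points lie within $K_n/n$ of $x$, so the bias tends to zero. Hence (ii) follows from (i) and (4.1).

For (iii), write $k=k_n$ and allow constants to depend on $M$. If $M=1$, then $q=1/k$ and $\tau=k/N$, so

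$$\Phi^p\asymp N^{-p(1-1/s)}+k^{2-p}/N.$$

This gives the first row of the table.

If $M>1$, then $\ell\asymp\log(e+\min(k,N/k))$ and $\Phi_2\lesssim1/k+N^{-1/2}$. Therefore

$$\Phi^p\asymp N^{-p(1-1/s)}+\frac{\ell^{p-1}}{k^p}+\frac1{\sqrt N}\Big(\frac\ell k\Big)^{p-3/2}.\tag{4.2}$$

We must decide when the last two terms are bounded by a constant times the first.

Let $p\le3/2$. The third term is at most $N^{1-p}$, so the condition is $k\gtrsim(N\ell)^{1-1/p}$. If $k\ge\sqrt N$, both this condition and the one in the table hold. Otherwise either condition forces $\ell\asymp\log N$, so they are equivalent.

Let $3/2<p\le2$. The third term requires $k/\ell\gtrsim N$, and hence $k\gtrsim N$. Conversely, $k\gtrsim N$ gives $\ell\asymp1$, and both terms are $O(N^{1-p})$.

Let $p>2$, and put $\beta=(p-1)/(2p-3)\in(1/2,1)$. The third term is $O(N^{-p/2})$ exactly when $k/\ell\gtrsim N^\beta$, and then so is the second. If $k\ge N^{(1+\beta)/2}$, both this condition and the one in the table hold. Otherwise either condition forces $\ell\asymp\log N$, so they are again equivalent. □

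## REFERENCES

[1] P. Y. CHEN, P. BAI, S. H. SUNG, *The von Bahr–Esseen moment inequality for pairwise independent random variables and applications*, Journal of Mathematical Analysis and Applications **419**, 1290–1302, 2014.

[2] X. CHEN, X. R. TAO, X. J. WANG, *Complete f-moment convergence for weighted sums of WOD arrays with statistical applications*, Kybernetika **59**, 1–27, 2023.

[3] A. A. GEORGIEV, *Local properties of function fitting estimates with applications to system identification*, in: Mathematical Statistics and Applications, Volume B, Reidel, Dordrecht, 141–151, 1985.

[4] Q. H. HE, M. M. CHEN, *Consistency properties for the wavelet estimator in nonparametric regression model with dependent errors*, Journal of Inequalities and Applications, Article 152, 2021.

[5] N. LINIAL, Z. LURIA, *Chernoff's inequality – a very elementary proof*, arXiv:1403.7739, 2014.

[6] L. LIU, *Precise large deviations for dependent random variables with heavy tails*, Statistics and Probability Letters **79**, 1290–1298, 2009.

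[7] L. LIU, *Necessary and sufficient conditions for moderate deviations of dependent random variables with heavy tails*, Science in China Series A: Mathematics **53**, 1421–1434, 2010.

[8] W. G. MADOW, *On the theory of systematic sampling, II*, Annals of Mathematical Statistics **20**, 333–354, 1949.

[9] B. PASS, S. SPEKTOR, *On Khintchine type inequalities for k-wise independent Rademacher random variables*, arXiv:1708.08775, 2017.

[10] J. P. SCHMIDT, A. SIEGEL, A. SRINIVASAN, *Chernoff–Hoeffding bounds for applications with limited independence*, SIAM Journal on Discrete Mathematics **8**, 223–250, 1995.

[11] A. T. SHEN, *Probability inequalities for END sequence and their applications*, Journal of Inequalities and Applications, Article 98, 2011.

[12] M. SKORSKI, *Tight Chernoff-like bounds under limited independence*, APPROX/RANDOM 2022, arXiv:2209.01587, 2022.

[13] K. Y. WANG, Y. B. WANG, Q. W. GAO, *Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate*, Methodology and Computing in Applied Probability **15**, 109–124, 2013.

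[14] X. J. WANG, Y. WU, S. H. HU, *Exponential probability inequality for m-END random variables and its applications*, Metrika **79**, 127–147, 2016.

[15] X. J. WANG, C. XU, T.-C. HU, A. VOLODIN, S. H. HU, *On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models*, TEST **23**, 607–629, 2014.

[16] W. F. XU, Y. WU, R. ZHANG, H. L. JIANG, X. J. WANG, *The mean consistency of the weighted estimator in the fixed design regression models based on m-END errors*, Journal of Mathematical Inequalities **12**, 765–775, 2018.
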